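# A single-projection proximal algorithm with the optimal law of the iterated logarithm for monotone stochastic mixed variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider solvable stochastic mixed variational inequalities in $\mathbb R^n$ with a monotone expected operator $T$ and a closed convex term $g$. The samples are i.i.d. The sampled operators are square integrable and Lipschitz on bounded sets, with square-integrable constants. We construct an algorithm that needs no problem constants. Each iteration uses one sample evaluated at two points, at most one proximal step, and the largest eigenvalue of a running covariance matrix. We prove that the last iterate $\hat x_N$ after $N$ samples converges almost surely to the solution $x^*$ nearest to the starting point, and that

$$\limsup_{N\to\infty}\sqrt{\frac{N}{2\log\log N}}\;\operatorname{dist}\big(0,T(\hat x_N)+\partial g(\hat x_N)\big)\le\sigma\quad\text{a.s.},$$

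where $\sigma^2$ is the largest eigenvalue of the noise covariance at $x^*$. No algorithm can guarantee a smaller constant, even for strongly monotone equations with additive Gaussian noise. We assume neither uniqueness, nor an error bound, nor uniformly bounded variance. The results are asymptotic.

**Keywords:** projection; mixed variational inequality; stochastic approximation; almost sure convergence; law of the iterated logarithm

**Mathematics Subject Classification:** 47H05, 60F15, 62L20, 65K15, 90C15, 90C33

## 1. Introduction

Many decisions under uncertainty are modeled by minimizing an expected cost that can only be sampled:

$$\min_{x\in X}\ \mathbb E[f(x,\xi)]+g(x).\tag{1.1}$$

Here $X\subset\mathbb R^n$ is closed and convex, and $g$ is a convex regularizer. If the gradient in the optimality condition of (1.1) is replaced by a monotone map $T(x)=\mathbb E[T(x,\xi)]$, one obtains the stochastic mixed variational inequality problem (SMVIP): find $x\in X$ with

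$$\langle T(x),y-x\rangle+g(y)-g(x)\ge0\qquad\forall y\in X.\tag{1.2}$$

We add the indicator of $X$ to $g$, so that (1.2) reads $0\in T(x)+\partial g(x)$. Accuracy is measured by the residual

$$\operatorname{res}(x):=\operatorname{dist}\big(0,T(x)+\partial g(x)\big).$$

**Remark 1.** Problem (1.2) includes composite convex minimization, convex–concave saddle problems and monotone equations. If $g$ is the indicator of $X$, it is the stochastic variational inequality, and a proximal step is a projection.

Stochastic approximation [2] was applied to variational inequalities by Jiang and Xu [3]. Under mere monotonicity, almost sure convergence requires a further device. Koshal, Nedić and Shanbhag [4] used iterative regularization, and Hsieh et al. [5] used two stepsize scales for unconstrained problems. Iusem et al. [6] and Yang and Lin [7] used growing batches.

Dilshad, Al-Dayel, Nwawuru and Agarwal [1] combined growing batches with Malitsky's golden ratio method [8] and an adaptive stepsize. Their algorithm evaluates each batch at two consecutive iterates and takes one proximal step. Their main theorem [1, Theorem 1] asserts almost sure convergence to some solution, without a rate. It assumes globally Lipschitz samples, uniformly bounded variance, and batch sizes with $\sum_k1/N_k<\infty$.

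Rates for the residual have been studied mainly in expectation. The order $N^{-1/2}$ was reached up to logarithms by Chen and Luo [9] without constraints, and by Alacaoglu [10] and Ji, Lan and Zhu [11] with constraints. The works closest to ours are those of Kim and Alacaoglu [12] and Lee and Kim [13]. With a two-point oracle and known global Lipschitz constants, they obtain $O(N^{-1/2})$ for the last iterate, in mean and in root mean square respectively. These bounds concern one value of $N$ at a time. They also do not imply convergence of the iterates, and Lee and Kim give a counterexample for their own method.

Sharp constants are known under local regularity. Examples are Pelletier's almost sure results [14] at a stable zero of a smooth map, and the central limit theorem of Davis, Drusvyatskiy and Jiang [15], which requires an active manifold and a smooth solution map.

**Motivation and contributions:** We ask how small the residual can be along an entire sample path when the iterates must also converge. The two goals compete. An iterate that responds to every fluctuation of the data may wander along the solution set, while regularization strong enough to prevent this adds to the residual. We show that both goals can be met with the constant that the law of the iterated logarithm gives for a sample mean.

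Assume i.i.d. samples, a two-point oracle, monotonicity, solvability, and square-integrable values and local Lipschitz constants (Section 3.1). Our contributions are as follows.

i) We prove almost sure convergence to the solution nearest to the starting point (Theorem 1). Compared with [1], one sample replaces the growing batch, and the global Lipschitz and variance bounds are removed.

ii) For the same iterates we prove $\limsup_N\sqrt{N/(2\log\log N)}\operatorname{res}(\hat x_N)\le\sigma$ almost surely (Theorem 2). This is the main result. The constant involves only the noise at the limit. To our knowledge, no earlier method attains even this almost sure order of the residual on the whole monotone class.

iii) We verify on Gaussian examples that no algorithm has a smaller constant (Proposition 1).

These pathwise statements do not imply the finite-time bounds in expectation of [12, 13], and they do not follow from those bounds.

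**Organization:** Section 2 collects the tools. Section 3 states the assumptions and the algorithm. Section 4 proves convergence, the rate and its sharpness. Section 5 gives applications, and Section 6 concludes.

## 2. Preliminary

**Notation.** The norm is Euclidean for vectors and spectral for matrices. For a filtration $(\mathcal F_k)$ we write $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_k]$. Let $I_j$ be the set of integers in $(2^{j-1},2^j]$, and put

$$\ell_k=\log\log\max\{k,16\},\qquad\delta_k=\sqrt{2\ell_k/k},\qquad\tau_k=\ell_k^{-1/10},\qquad\beta_k=\frac1{3k\ell_k}.$$

Then $\ell_k\ge1$, $\delta_k$ decreases, $k\delta_k$ increases, and $\sum_k\beta_k=\infty$. Recall that $x=\operatorname{prox}_{\lambda g}(y)$ if and only if $(y-x)/\lambda\in\partial g(x)$.

The first lemma is a standard property of the Tikhonov path.

**Lemma 1.** *Let $A$ be maximal monotone with a zero, let $x^\circ\in\mathbb R^n$, and put $D=\operatorname{dist}(x^\circ,A^{-1}(0))$. Let $\gamma_k>0$ satisfy $0<\gamma_k-\gamma_{k+1}\le\gamma_k/k$, and define $\pi_k$ by $\gamma_k(x^\circ-\pi_k)\in A(\pi_k)$. Then $\|\pi_k-x^\circ\|\le D$ and $\sum_kk\|\pi_{k+1}-\pi_k\|^2\le D^2$.*

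*Proof.* Translate so that $x^\circ=0$. For every zero $x$, monotonicity gives $\langle\pi_k,\pi_k-x\rangle\le0$, so $\|\pi_k\|\le D$. It also gives $\langle\gamma_{k+1}\pi_{k+1}-\gamma_k\pi_k,\pi_{k+1}-\pi_k\rangle\le0$, that is,

$$\|\pi_{k+1}-\pi_k\|^2\le\frac{\gamma_k-\gamma_{k+1}}{\gamma_k+\gamma_{k+1}}\big(\|\pi_{k+1}\|^2-\|\pi_k\|^2\big).$$

Multiply by $k$ and sum. □

**Lemma 2** (Freedman [16])**.** *Let $M$ be a real martingale with $M_0=0$, increments bounded in absolute value by $B$, and predictable quadratic variation $\langle M\rangle$. For $t,v>0$,*

$$\mathbb P\big(\exists k:\ |M_k|\ge t,\ \langle M\rangle_k\le v\big)\le2\exp\Big(-\frac{t^2}{2v+2Bt}\Big).$$

We also use the martingale strong law [17, Theorem 2.18]: martingale differences satisfy $k^{-1}\sum_{i\le k}m_i\to0$ a.s. on the event $\sum_ii^{-2}\mathbb E_{i-1}\|m_i\|^2<\infty$.

**Definition 1.** Let $Y\ge0$ and $\mathbb EY^2<\infty$. A martingale difference sequence $(m_k)$ is *dominated by $Y$* if $\|m_k\|\le Y_k$, where each $Y_k$ is $\mathcal F_k$-measurable, independent of $\mathcal F_{k-1}$, and distributed as $Y$.

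Part (i) of the next lemma is a martingale form of the Hartman–Wintner upper bound. Parts (iii) and (iv) show that the noise is much smaller than this bound on average and on sparse sets of times. The truncation in the proof follows de Acosta [18].

**Lemma 3.** *Let $(m_k)\subset\mathbb R^n$ be dominated by $Y$. Put $M_k=\sum_{i\le k}m_i$ and $\Sigma_k=k^{-1}\sum_{i\le k}\mathbb E_{i-1}[m_im_i^\top]$.*

*(i) Almost surely, $\|M_k\|/(k\delta_k)\le\|\Sigma_k\|^{1/2}+o(1)$ and $k^{-1}\sum_{i\le k}m_im_i^\top-\Sigma_k\to0$.*

*(ii) Almost surely, $\displaystyle\lim_{\theta\downarrow0}\limsup_{k\to\infty}\max_{(1-\theta)k\le j\le k}\|M_k-M_j\|/(k\delta_k)=0$.*

*(iii) For each $\epsilon>0$ there is $K$, depending only on $\epsilon$, $n$ and the law of $Y$, such that with probability at least $1-\epsilon$, for all $k$,*

$$\|M_k\|\le Kk\delta_k,\qquad\sum_{i\le k}\beta_i\frac{\|M_i\|}{\sqrt i}\prod_{j=i+1}^k\Big(1-\frac{\beta_j}4\Big)\le K.$$

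*(iv) If $J\subset\{2,3,\dots\}$ is deterministic and $\sum_{j\in J}(\log j)^{-3}<\infty$, then $M_k/(k\delta_k)\to0$ a.s. as $k\to\infty$ within $\bigcup_{j\in J}I_j$.*

*Proof.* It suffices to treat $n=1$. For the first claim of (i), apply the scalar result to finite nets of unit vectors. For the other claims, use coordinates and polarization. We may assume $\mathbb EY^2>0$.

**Truncation.** Fix $c\in(0,1]$. Let $m_k'$ be $m_k\mathbf 1\{Y_k\le c\sqrt{k/\ell_k}\}$ minus its conditional mean, and let $m_k''=m_k-m_k'$. Denote the partial sums by $M'$ and $M''$. The sum of $(k\ell_k)^{-1/2}$ over all $k$ with $c\sqrt{k/\ell_k}<y$ is at most $Cy/c$. Therefore

$$\mathbb E\sum_k\frac{|m_k''|}{k\delta_k}\le\frac Cc\,\mathbb EY^2.\tag{2.1}$$

By Kronecker's lemma, $\sum_{i\le k}|m_i''|=o(k\delta_k)$ a.s. For $0\le N'<N$ with $N\ge16$, and $a,b>0$, Lemma 2 gives

$$\mathbb P\Big(\exists k\in(N',N]:\ |M_k'-M_{N'}'|\ge aN\delta_N,\ \sum_{N'<i\le k}\mathbb E_{i-1}m_i^2\le bN\Big)\le2(\log N)^{-a^2/(b+3ca)}.\tag{2.2}$$

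Along $N_j=\lceil q^j\rceil$ with $q>1$, these bounds are summable when $a^2>b+3ca$.

**Proof of (i).** Take $N'=0$, $a^2>b$ and $c$ small. By Borel–Cantelli, $|M_k|\le(a\sqrt q+o(1))k\delta_k$ along the indices with $\Sigma_k\le b$. Almost surely this holds for all such rational $a,b,q$. Since $\Sigma_k\le\mathbb EY^2$, the first claim follows.

For the second claim, apply the martingale strong law to the conditionally centered variables $m_i^2\mathbf 1\{Y_i^2\le i\}$. This is allowed because $\sum_ii^{-2}\mathbb E[Y^4\mathbf 1\{Y^2\le i\}]<\infty$. The truncation has no effect on the limit, since a.s. $Y_i^2\le i$ eventually, and $\mathbb E[Y^2\mathbf 1\{Y^2>i\}]\to0$.

**Proof of (ii).** For $\theta<1/2$, use (2.2) with $q=1+2\theta$, $N'=N_{j-1}$, $N=N_j$, $b=2\theta\mathbb EY^2$, $a=2\sqrt b$ and $c$ small. For large $k$, the interval $[(1-\theta)k,k]$ meets at most two blocks $(N_{j-1},N_j]$. The upper limit in $k$ is therefore at most $C\sqrt{\theta\mathbb EY^2}$.

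**Proof of (iii).** Take $c=1$. We have $\sum_{i\ge k}\beta_i/\sqrt i\le C/(k\delta_k)$. Hence the contributions of $M''$ to $|M_k|/(k\delta_k)$ and to the weighted sum are at most a constant times the series in (2.1). Markov's inequality controls that series.

The first bound for $M'$ follows from (2.2) with $N'=0$, $N=2^j$ ($j\ge4$), $b=\mathbb EY^2$ and $a$ large.

For the second bound, put $G_0=|M_1'|\le2$ and $G_j=2^{-j/2}\max_{k\in I_j}|M_k'-M'_{2^{j-1}}|$. Applied conditionally, Lemma 2 gives $\mathbb E_{2^{j-1}}e^{G_j/8}\le C_0$, with $C_0$ depending only on $\mathbb EY^2$. Split the indices $j\ge0$ into groups $\mathcal J_r=[j_r,j_{r+1})$, where $j_0=0$ and $j_{r+1}=j_r+\lceil\log(j_r+2)\rceil$. Then

$$\mathbb P\Big(\sum_{j\in\mathcal J_r}G_j>K'|\mathcal J_r|\Big)\le(C_0e^{-K'/8})^{|\mathcal J_r|},\qquad|\mathcal J_r|\ge\log(r+2).$$

For large $K'$, the union of these events has arbitrarily small probability. Work outside this union.

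For $i\in I_j$ we have $|M_i'|/\sqrt i\le\sqrt2\sum_{l\le j}2^{-(j-l)/2}G_l$. Since the group sizes are nondecreasing, the right side summed over $j\in\mathcal J_r$ is at most $CK'|\mathcal J_r|$. On the block $\bigcup_{j\in\mathcal J_r}I_j$, the weight $\beta_i$ is within absolute constant factors of $1/(i|\mathcal J_r|)$. So on each block $\sum\beta_i|M_i'|/\sqrt i\le CK'$, while $\sum\beta_i$ is bounded below by a positive constant. The products thus decay geometrically from block to block, which proves the bound.

**Proof of (iv).** Use (2.2) with $N'=0$, $N=2^j$, $b=\mathbb EY^2$, $c=1$ and any $a>0$. The bound is $O(j^{-\gamma})$ for some $\gamma>0$, so it is summable over $J$. Apply Borel–Cantelli and let $a\downarrow0$. □

## 3. Algorithm

### 3.1. Assumptions

(A1) The map $T(\cdot,\cdot)$ is measurable, and $\mathbb E\|T(x,\xi)\|^2<\infty$ for some $x\in X$. For each bounded $U\subset X$ there is $\mathcal L_U$ with $\mathbb E\mathcal L_U(\xi)^2<\infty$ such that

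$$\|T(x,\xi)-T(y,\xi)\|\le\mathcal L_U(\xi)\|x-y\|\qquad\forall x,y\in U.$$

(A2) The expected operator is monotone: $\langle T(x)-T(y),x-y\rangle\ge0$ for $x,y\in X$.

(A3) The function $g$ is proper, convex and lower semicontinuous, with $\operatorname{dom}g\subset X$. The solution set $\Gamma$ of (1.2) is nonempty.

(A4) The samples are i.i.d. copies of $\xi$, and each may be evaluated at two points.

**Remark 2.** The sampled operators need not be monotone. In [1] no moment of the global constant $\mathcal L(\xi)$ is stated, but [1, Lemma 3] uses $1/\mathcal L(\xi)$ as a positive constant. Assumption (A1) is weaker than this.

The operator $A:=T+\partial g$ is maximal monotone. Indeed, $T$ plus the normal cone of $\overline{\operatorname{dom}g}$ is maximal monotone, and the sum rule applies to this operator and $\partial g$ because their domains have the same relative interior [19, Chapter 12]. In particular, $A$ has a closed graph, and $\Gamma=A^{-1}(0)$ is closed and convex.

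### 3.2. The constructed algorithm for solving (1.2)

**Algorithm 1.**

**Require:** a point $x^\circ$ and $b^\circ\in\partial g(x^\circ)$. One proximal step provides such a pair.

For $p=4,8,16,\dots$ perform the following *run*. Set

$$x_0=\dots=x_{p^2}=z_{p^2}=x^\circ,\quad b_{p^2}=b^\circ,\quad v_0=0,\quad S_0=0,\quad\mu_k=p^2\delta_k,\quad\lambda_k=\frac p{k\mu_k}.$$

For $k=1,2,\dots$:

1. **Oracle.** Draw a fresh sample $\xi_k$ and compute
$$y_k=kT(x_k,\xi_k)-(k-1)T(x_{k-1},\xi_k),$$
$$v_k=v_{k-1}+\frac{y_k-v_{k-1}}k,\qquad S_k=S_{k-1}+(y_k-v_{k-1})(y_k-v_{k-1})^\top.$$
If $k<p^2$, go to the next $k$.

2. **Anchoring.** Put $s_k=p^{-2}\sqrt{\|S_{k-1}\|/k}$ and
$$\Psi_k(u)=\Big(1+\frac1{\sqrt{\max\{\|u\|,\tau_k\}}}+\frac{s_k}{\max\{\|u\|,\tau_k\}}\Big)u.$$
Compute
$$u_k=x_k-z_k,\quad\psi_k=\Psi_k(u_k),\quad h_k=\tau_k(x_k-x^\circ)+\psi_k,\quad\rho_k=\frac{v_k+b_k}{\mu_k}+h_k.$$

3. **Test.** If $\|\rho_k\|>1$ or $\|x_k-x^\circ\|+\|z_k-x^\circ\|>p$, stop this run and start the next one.

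4. **Proximal step.**
$$x_{k+1}=\operatorname{prox}_{\lambda_kg}\big(x_k-\lambda_k(v_k+\mu_kh_k)\big),$$
$$b_{k+1}=\frac{x_k-x_{k+1}}{\lambda_k}-v_k-\mu_kh_k,\qquad z_{k+1}=z_k+\frac{\tau_k^9}k\psi_k.$$

**Output:** $\hat x_N$ is the current point $x_k$ when the $N$th sample, counted over all runs, is drawn.

**Remark 3.** We comment on the ingredients and their origin.

A. The estimator $v_k$ is the STORM estimator [20], with the weight $1/k$ of ROOT-SGD [21]. The term $\tau_k(x_k-x^\circ)$ is a Halpern anchor [22]. These two ingredients are combined in [12, 13]. Residual estimates for deterministic anchored proximal steps appear in [23].

B. The point $z_k$ trails the iterates, as in the golden ratio method [8, 1], but far more slowly. The restarts are a form of expanding truncation [24].

C. The new ingredient is the pull $\mu_k\psi_k$ toward $z_k$. It is stiff near $z_k$, and its leading part saturates, like the gradient of Huber's loss, at the estimated iterated-logarithm level of the noise. Noise alone eventually cannot overcome it, but a larger true residual can. Matching regularization to the noise level is in the spirit of Morozov's discrepancy principle [25].

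D. The algorithm stores an $n\times n$ matrix and uses its largest eigenvalue. Replacing $\|S_{k-1}\|$ by its trace reduces this overhead to $O(n)$. The proofs then apply unchanged, with $(\operatorname{tr}\Sigma)^{1/2}$ in place of $\sigma$ in Theorem 2.

## 4. Convergence analysis

Assume (A1)–(A4), and put

$$x^*=\Pi_\Gamma(x^\circ),\qquad D=\|x^*-x^\circ\|,\qquad\Sigma=\operatorname{Cov}T(x^*,\xi),\qquad\sigma=\|\Sigma\|^{1/2},$$

where $\Pi_\Gamma$ is the projection onto $\Gamma$. We study one run with parameter $p$ and filtration $\mathcal F_k=\sigma(\xi_1,\dots,\xi_k)$. The quantities $x_{k+1},z_{k+1},b_{k+1},s_{k+1},h_{k+1}$ are $\mathcal F_k$-measurable. Define

$$w_k=T(x_k)+b_k\in A(x_k),\qquad e_k=v_k-T(x_k),\qquad\eta_k=e_k/\mu_k,\qquad m_k=y_k-\mathbb E_{k-1}y_k,$$

with $m_k=0$ after the run has stopped. The conditional means of the $y_i$ telescope, so

$$ke_k=M_k:=\sum_{i\le k}m_i,\qquad\eta_k=\frac{M_k}{p^2k\delta_k},\qquad w_k=\mu_k(\rho_k-\eta_k-h_k).\tag{4.1}$$

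Suppose iteration $k$ passes the test, and put $q_k=(v_k+b_{k+1})/\mu_k+h_k$. Then $d_k:=x_{k+1}-x_k=-(p/k)q_k$. Monotonicity of $\partial g$ gives $\langle q_k-\rho_k,q_k\rangle\le0$. Since $k\ge p^2$,

$$\|q_k\|\le\|\rho_k\|\le1,\qquad\|d_k\|\le\frac pk\|\rho_k\|\le k^{-1/2}.\tag{4.2}$$

For $R\ge1$, let $U_R=\{x\in X:\|x-x^\circ\|\le R+1\}$. Let $Y^R=Y'+\mathbb EY'$, where $Y'=\|T(x^\circ,\xi)\|+(R+2)\mathcal L_{U_R}(\xi)$, and write $Y_k^R$ for its value at $\xi_k$. By (4.2),

$$\|y_k\|\le pY_k^R\quad\text{and}\quad\|m_k\|\le pY_k^R\qquad\text{whenever }x_{k-1},x_k\in U_R.\tag{4.3}$$

Finally, the definition of $\Psi_k$ gives

$$\psi_k=\omega_ku_k\ \text{ with }\ 1\le\omega_k\le\frac{2+s_k}{\tau_k},\qquad\|\psi_k\|\le\|u_k\|+\|u_k\|^{1/2}+s_k.\tag{4.4}$$

The last inequality is an equality when $\|u_k\|\ge\tau_k$.

### 4.1. Almost sure convergence

Call an iteration $k\ge p^2$ *$R$-regular* if it passes the test and

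$$\|x_k-x^\circ\|,\quad\|z_k-x^\circ\|,\quad\|\eta_k\|,\quad s_k,\quad s_{k+1}\quad\text{are all at most }R.$$

This event belongs to $\mathcal F_k$. For $k\ge p^2$, let $\pi_k$ be the deterministic points of Lemma 1 with $\gamma_k=\mu_k\tau_k=\sqrt2p^2\ell_k^{2/5}k^{-1/2}$. Put

$$V_k(a)=\|z_k-a\|^2+\frac{\tau_k^9}p\|x_k-a\|^2,\qquad\kappa_k=1+\frac1{2\sqrt{\|u_k\|+\tau_k}},\qquad f_k=3\Big(\frac{\|\eta_k\|^2}{\tau_k^2}+\tau_k^3\Big).$$

**Lemma 4.** *For each $R\ge1$ there are $C_R$ and $k_R$, independent of $p$, such that every $R$-regular iteration $k\ge k_R$ satisfies the following.*

*(a) We have $\rho_{k+1}=\tilde\rho_k+m_{k+1}/((k+1)\mu_{k+1})$, where $\tilde\rho_k$ is $\mathcal F_k$-measurable, $\|\tilde\rho_k\|\le C_R$, and*

$$\|\tilde\rho_k\|^2\le\Big(1-\frac{p\kappa_k}k\Big)\|\rho_k\|^2+C_R\Big(s_{k+1}-s_k+\frac{3R}k\Big).$$

*(b) We have $\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-(2p/k)H_k$, where*

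$$H_k=(\|\psi_k\|-\|\eta_k\|)\|u_k\|-(\|\psi_k\|+\|\eta_k\|)\|z_k-x^*\|-(D^2+1)\tau_k.$$

*(c) We have*

$$V_{k+1}(x^*)\le(1-\beta_k)V_k(x^*)+\beta_kf_k+6\beta_k\langle x^\circ-x^*,x_k-x^*\rangle,$$
$$V_{k+1}(\pi_k)\le(1-\beta_k)V_k(\pi_k)+\beta_kf_k.$$

*Proof.* All implied constants depend only on $R$ and the problem. Let $L=\mathbb E\mathcal L_{U_R}$ and $\Delta T=T(x_{k+1})-T(x_k)$. We have $h_k,\psi_k=O(1)$. By (A1), (A2) and $d_k=-(p/k)q_k$,

$$\frac{\|\Delta T\|}{\mu_k}\le L\lambda_k\|q_k\|,\qquad\lambda_k^2=\frac1{2p^2k\ell_k},\qquad\langle\Delta T,q_k\rangle\le0.\tag{4.5}$$

**Proof of (a).** By (4.1), $v_{k+1}=v_k+\Delta T+(m_{k+1}-e_k)/(k+1)$. The decomposition therefore holds with

$$\tilde\rho_k=\frac{\mu_k}{\mu_{k+1}}\Big(q_k-h_k+\frac{\Delta T}{\mu_k}-\frac{\eta_k}{k+1}\Big)+h_{k+1}=q_k+\frac{\Delta T}{\mu_k}+h_{k+1}-h_k+O(1/k).$$

For $\|u\|<\tau_k$, the Jacobian of $\Psi_k$ is $(1+\tau_k^{-1/2}+s_k/\tau_k)I$. For $t=\|u\|>\tau_k$, it is symmetric, with radial eigenvalue $1+\frac12t^{-1/2}$ and tangential eigenvalue $1+t^{-1/2}+s_k/t$. Since $\|d_k\|\le\tau_k$, integration along the segment gives

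$$\tau_kd_k+\Psi_k(u_k+d_k)-\Psi_k(u_k)=Gd_k,\qquad G=G^\top,\quad\kappa_kI\preceq G\preceq\frac{3+R}{\tau_k}I.$$

This accounts for the change of $h_k$ caused by the move of $x_k$. Moving $z_k$ to $z_{k+1}$ changes it by $O(\tau_k^{-1}\tau_k^9/k)$. Replacing $\tau_k$ by $\tau_{k+1}$ changes it by $O(1-\tau_{k+1}/\tau_k)=O(1/k)$. Replacing $s_k$ by $s_{k+1}$ changes it by at most $|s_{k+1}-s_k|$. Hence

$$\tilde\rho_k=q_k+\frac{\Delta T}{\mu_k}-\frac pkGq_k+\varepsilon_k,\qquad\|\varepsilon_k\|\le|s_{k+1}-s_k|+O(1/k).$$

For large $k$, uniformly in $p\le\sqrt k$, we have $2L^2\lambda_k^2\le p/(2k)$ and $2(p/k)\|G\|\le1/2$. By (4.5) and $G\succeq I$,

$$\begin{aligned}\Big\|q_k+\frac{\Delta T}{\mu_k}-\frac pkGq_k\Big\|^2&\le\|q_k\|^2-\frac{2p}k\langle Gq_k,q_k\rangle+2L^2\lambda_k^2\|q_k\|^2+\frac{2p^2}{k^2}\|Gq_k\|^2\\&\le\|q_k\|^2-\frac pk\langle Gq_k,q_k\rangle\le\Big(1-\frac{p\kappa_k}k\Big)\|\rho_k\|^2.\end{aligned}$$

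The sequence $\sqrt k\,s_k$ is nondecreasing, so $|s_{k+1}-s_k|\le s_{k+1}-s_k+2R/k$. Since $\|\rho_k\|\le1$ and $\varepsilon_k=O(1)$, part (a) follows.

**Proof of (b).** Let $(a,\bar a)$ be either $(x^*,\tau_k(x^*-x^\circ))$ or $(\pi_k,0)$. In both cases $\bar a$ is a value at $a$ of the $\tau_k$-strongly monotone operator $A/\mu_k+\tau_k(\cdot-x^\circ)$. By (4.2) and (4.5),

$$q_k=\Big[\frac{w_{k+1}}{\mu_k}+\tau_k(x_{k+1}-x^\circ)\Big]+\eta_k+\psi_k+O(k^{-1/2}).$$

The bracket is a value of the same operator at $x_{k+1}$. Insert this expression into

$$\|x_{k+1}-a\|^2\le\|x_k-a\|^2-\frac{2p}k\langle q_k,x_{k+1}-a\rangle.$$

Use strong monotonicity, and then replace $x_{k+1}$ by $x_k$ on the right at a cost $O(k^{-1/2})$. This yields

$$\|x_{k+1}-a\|^2\le\|x_k-a\|^2-\frac{2p}k\Big[\tau_k\|x_k-a\|^2+\langle\bar a+\eta_k+\psi_k,x_k-a\rangle-O(k^{-1/2})\Big].\tag{4.6}$$

For $a=x^*$ we have $\tau_k\|x_k-a\|^2+\langle\bar a,x_k-a\rangle\ge-\tau_kD^2/4$. Writing $x_k-x^*=u_k+(z_k-x^*)$ and using $\psi_k=\omega_ku_k$ gives (b) for large $k$.

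**Proof of (c).** The update of $z_k$ gives

$$\|z_{k+1}-a\|^2\le\|z_k-a\|^2+\frac{2\tau_k^9}k\big[\langle\psi_k,z_k-a\rangle+O(1/k)\big].$$

Add $\tau_k^9/p$ times (4.6). Use $\tau_{k+1}\le\tau_k$, $\langle\psi_k,u_k\rangle\ge\|u_k\|^2$ and $2|\langle\eta_k,x_k-a\rangle|\le\tau_k\|x_k-a\|^2+\|\eta_k\|^2/\tau_k$. We obtain

$$V_{k+1}(a)\le V_k(a)-\frac{\tau_k^9}k\Big[\tau_k\|x_k-a\|^2+2\|u_k\|^2-\frac{\|\eta_k\|^2}{\tau_k}+2\langle\bar a,x_k-a\rangle-O(k^{-1/2})\Big].$$

Now $V_k(a)\le3\|x_k-a\|^2+2\|u_k\|^2$ and $\tau_k^{10}/k=3\beta_k$. The $O(k^{-1/2})$ term is at most $\tau_k^4$ for large $k$. This proves (c). □

We record two consequences. First, suppose the iterations $j,\dots,k-1$ are $R$-regular and $j\ge k_R$. Summing Lemma 4(a) gives

$$\|\rho_k\|^2+p\sum_{i=j}^{k-1}\frac{\kappa_i}i\|\rho_i\|^2\le\|\rho_j\|^2+C_R\Big(s_k-s_j+\sum_{i=j}^{k-1}\frac{3R}i\Big)+Q_{j,k}.\tag{4.7}$$

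Here, by Abel summation with the decreasing weights $1/(i\mu_i)$, we may take

$$Q_{j,k}=\frac2{p^2j\delta_j}\max_{j\le l\le k}\Big|\sum_{i=j+1}^l\langle\tilde\rho_{i-1},m_i\rangle\Big|+\frac1{2p^4j\ell_j}\sum_{i=j+1}^k\|m_i\|^2.\tag{4.8}$$

Second, $\tau_{j-1}^3/\tau_j^3=1+o(\beta_j)$. So there is an absolute constant $k_0$ such that

$$\tau_i^3\prod_{j=i+1}^k(1-\beta_j/2)\le\tau_k^3\prod_{j=i+1}^k(1-\beta_j/4)\qquad(k_0\le i\le k).\tag{4.9}$$

Suppose $M/p^2$ satisfies both bounds of Lemma 3(iii), up to time $k$, with constant $B$. Since $\sqrt{\ell_i}=\tau_i^{-5}$, (4.1) gives $\|\eta_i\|^2/\tau_i^2\le B\tau_i^3\|M_i\|/(p^2\sqrt i)$. Also $\sum_{i\le k}\beta_i\prod_{j=i+1}^k(1-\beta_j/4)\le4$. Hence

$$\sum_{i=k_0}^k\beta_if_i\prod_{j=i+1}^k(1-\beta_j/2)\le(3B^2+12)\tau_k^3.\tag{4.10}$$

**Lemma 5.** *There is $p_0$ such that each run with $p\ge p_0$ continues forever with probability at least $1/2$.*

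*Proof.* Put $Z=31(D+1)$ and $R=6Z$, and assume $p^2\ge\max\{k_0,k_R\}$. Let $\nu$ be the first iteration $k\ge p^2$ that is not $R$-regular. It is a stopping time. By (4.3), the sequences

$$\frac{m_i}p\mathbf 1\{i\le\nu\}\qquad\text{and}\qquad\frac{\langle\tilde\rho_{i-1},m_i\rangle}{pC_R}\mathbf 1\{p^2<i\le\nu\}$$

are dominated by $Y^R$, whose law does not depend on $p$. Choose $K$, independent of $p$, so that with probability at least $1/2$ both sequences satisfy the bounds of Lemma 3(iii) and $\sup_kk^{-1}\sum_{i\le k}(Y_i^R)^2\le K$.

Work on this event and suppose $\nu<\infty$. We show that iteration $\nu$ is $R$-regular when $p$ is large, which is a contradiction. All implied constants are deterministic and independent of $p$.

*Noise.* For $k\le\nu$ we have $\|\eta_k\|\le K/p$, $\|v_k\|\le p\sqrt K$ and $\operatorname{tr}S_k\le4p^2Kk$. Thus $s_k\le2\sqrt K/p$ for $k\le\nu+1$. For large $p$, these bounds on $\|\eta_k\|$ and $s_k$ are at most $1$, and (4.10) holds with $B=1$.

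*Positions.* We claim that $\|z_k-x^*\|\le Z$ and $\|x_k-x^*\|\le5Z$ for $p^2\le k\le\nu$. This holds at $k=p^2$. Suppose it holds up to some $k<\nu$. Unrolling Lemma 4(c) gives

$$\|z_{k+1}-x^*\|^2\le V_{k+1}(x^*)\le2D^2+15+30DZ\le Z^2.$$

If $\|x_k-x^*\|<4Z$, then $\|x_{k+1}-x^*\|\le5Z$ by (4.2). Otherwise $\|\psi_k\|\ge\|u_k\|\ge3Z$, so $H_k\ge(6Z-4)Z-D^2-1\ge0$. Lemma 4(b) then gives $\|x_{k+1}-x^*\|\le\|x_k-x^*\|$. This proves the claim. In particular, $x_\nu$ and $z_\nu$ lie within $R$ of $x^\circ$, and the position test is passed if $p\ge2R$.

*The test on $\rho$.* Since $h_{p^2}=0$ and $\mu_{p^2}\ge p$, we have $\|\rho_{p^2}\|\le(\|T(x^\circ)+b^\circ\|+K)/p\le1/2$ for large $p$. Suppose $\|\rho_\nu\|>1$. Let $j\ge\max\{p^2,\nu/2\}$ be the least integer such that $\|\rho_i\|>1/2$ for all $j<i\le\nu$. Then $j<\nu$, and either $\|\rho_j\|\le1/2$ or $j=\lceil\nu/2\rceil$. By (4.8), $Q_{j,\nu}=O(1/p)$. So (4.7) gives

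$$1+\Big(\frac p4-3RC_R\Big)\sum_{i=j+1}^{\nu-1}\frac1i\le\|\rho_j\|^2+O(1/p).$$

For large $p$ this is impossible if $\|\rho_j\|\le1/2$. It is also impossible if $j=\lceil\nu/2\rceil$, because the sum is then at least $1/4$ and $\|\rho_j\|\le1$. Hence $\|\rho_\nu\|\le1$, and iteration $\nu$ is $R$-regular. □

**Theorem 1.** *Under (A1)–(A4), Algorithm 1 almost surely restarts finitely often, and $\hat x_N\to x^*=\Pi_\Gamma(x^\circ)$ almost surely.*

*Proof.* Each run starts at a stopping time of the sample stream, so its samples are i.i.d. and independent of the past. By Lemma 5, almost surely some run never stops. There are countably many values of $p$. It therefore suffices to fix $p$ and argue almost surely on the event that this run never stops.

By the test and (4.3), $(m_k)$ is dominated by $pY^R$ with $R=p$. Lemma 3(iii) shows that $\eta_k$ is bounded and that (4.10) holds with a finite random $B$. By the strong law of large numbers, $v_k$ and $s_k$ are bounded. Thus all iterations $k\ge p^2$ are $R$-regular for some random integer $R$.

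**Step 1: The threshold dominates the noise.** Write $y_i-v_{i-1}=m_i+c_i$, where

$$c_i=i\big(T(x_i)-T(x_{i-1})\big)-e_{i-1}.$$

The sequence $c_i$ is predictable, and it is bounded by (4.1) and (4.2). Apply the martingale strong law to the cross terms $c_im_i^\top$, and Lemma 3(i) to $m_im_i^\top$. This gives

$$\frac{S_k}k=\Sigma_k+\frac1k\sum_{i\le k}c_ic_i^\top+o(1).\tag{4.11}$$

The middle term is positive semidefinite, and $S_k-S_{k-1}=o(k)$. So Lemma 3(i) yields

$$\|\eta_k\|\le s_k+o(1).\tag{4.12}$$

**Step 2: $z_k\to x^*$.** By (4.1), $w_k=O(\delta_k)\to0$. Since $A$ has a closed graph, all cluster points of the bounded sequence $(x_k)$ lie in $\Gamma$. As in the usual analysis of Halpern's iteration, the projection property gives $\limsup_k\langle x^\circ-x^*,x_k-x^*\rangle\le0$. Unroll the first inequality of Lemma 4(c), and use (4.10) and $\sum_k\beta_k=\infty$. It follows that $V_k(x^*)\to0$.

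**Step 3: $x_k\to x^*$.** Fix $\epsilon>0$. If $k$ is large and $\|x_k-x^*\|\ge2\epsilon$, then $\|u_k\|\ge\epsilon\ge\tau_k$, so $\|\psi_k\|\ge s_k+\epsilon$ by (4.4). By (4.12) and Step 2, $H_k\ge\epsilon^2/2$. Lemma 4(b) then shows that $\|x_k-x^*\|^2$ decreases by at least $p\epsilon^2/k$. Since $\sum_k1/k=\infty$ and $d_k\to0$, we get $\limsup_k\|x_k-x^*\|\le2\epsilon$. □

### 4.2. Rate of convergence

By (4.1), the residual contains the noise $e_k$ and the pull $\mu_k\psi_k$. Bounding each by $(\sigma+o(1))\delta_k$ would give the constant $2\sigma$. To obtain $\sigma$, we show that the pull can increase the residual only on a sparse deterministic set of times, and that the noise is negligible on that set.

**Theorem 2.** *Under (A1)–(A4), the output of Algorithm 1 satisfies*

$$\limsup_{N\to\infty}\sqrt{\frac N{2\log\log N}}\;\operatorname{res}(\hat x_N)\le\sigma=\big\|\operatorname{Cov}T(x^*,\xi)\big\|^{1/2}\qquad\text{a.s.}$$

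*Proof.* We remain in the setting of the proof of Theorem 1. In the final run $N-k$ is constant, so $\delta_N/\delta_k\to1$. It suffices to show that $\limsup_k\|w_k\|/\delta_k\le\sigma$.

**Step 1: $\rho_k\to0$.** The proof of Theorem 1 gives $u_k\to0$, so $\kappa_k\to\infty$. Fix $\theta\in(0,1/2)$ and consider $(1-\theta)k\le j\le k$. By (4.3) and the strong law of large numbers,

$$s_k^2-s_j^2\le\frac{\operatorname{tr}(S_{k-1}-S_{j-1})}{p^4k}\le C\theta+o(1).$$

Hence $s_k-s_j\le\sqrt{C\theta}+o(1)$. The strong law also shows that the second term of (4.8) is $O(1/\ell_k)$.

For each integer $R$, the sequence $\langle\tilde\rho_{i-1},m_i\rangle\mathbf 1\{i-1\ge k_R\text{ is }R\text{-regular}\}$ is dominated. So Lemma 3(ii) controls the first term of (4.8). Inequality (4.7) now gives, uniformly in $j$,

$$\|\rho_k\|^2+p\sum_{i=j}^{k-1}\frac{\kappa_i}i\|\rho_i\|^2\le\|\rho_j\|^2+\phi(\theta)+o(1),$$

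where $\phi(\theta)$ is finite and tends to $0$ as $\theta\downarrow0$.

First take $j=\lceil(1-\theta)k\rceil$. Since $\kappa_i\to\infty$, the minimum of $\|\rho_i\|$ over $(1-\theta)k\le i<k$ tends to $0$. Next take $j$ to be a minimizer. Then $\limsup_k\|\rho_k\|^2\le\phi(\theta)$. Let $\theta\downarrow0$.

**Step 2: Identification of the noise level.** By (4.2) and Step 1, $k\|d_k\|\to0$. Hence $c_i\to0$. With $\mathcal L=\mathcal L_{U_p}$, we also have

$$\big\|m_i-(T(x^*,\xi_i)-T(x^*))\big\|\le\big(\mathcal L(\xi_i)+\mathbb E\mathcal L\big)\big(\|x_i-x^*\|+(i-1)\|d_{i-1}\|\big).$$

The last factor is predictable and tends to $0$. Therefore $\mathbb E_{i-1}[m_im_i^\top]\to\Sigma$. By (4.11), $p^2s_k\to\sigma$. Then (4.12) and (4.4) give

$$\limsup_kp^2\|\eta_k\|\le\sigma,\qquad\limsup_kp^2\|\psi_k\|\le\sigma.\tag{4.13}$$

**Step 3: The point $z_k$ rarely lags behind $\pi_k$.** Put $W_k=V_k(\pi_k)$. The function $\sqrt{V_{k+1}(\cdot)}$ is $\sqrt2$-Lipschitz. Young's inequality and Lemma 4(c) give, for large $k$,

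$$\begin{aligned}W_{k+1}&\le\Big(1+\frac{\beta_k}2\Big)V_{k+1}(\pi_k)+\frac6{\beta_k}\|\pi_{k+1}-\pi_k\|^2\\&\le\Big(1-\frac{\beta_k}2\Big)W_k+2\beta_kf_k+\frac6{\beta_k}\|\pi_{k+1}-\pi_k\|^2.\end{aligned}$$

Define a deterministic sequence by

$$\Lambda_{p^2}=0,\qquad\Lambda_{k+1}=\Big(1-\frac{\beta_k}2\Big)\Lambda_k+\frac6{\beta_k}\|\pi_{k+1}-\pi_k\|^2.$$

Unrolling both recursions and using (4.9) and (4.10), we obtain

$$\|z_k-\pi_k\|^2\le W_k\le\Lambda_k+O(\tau_k^3).\tag{4.14}$$

Since $\ell_k$ is nondecreasing,

$$\frac{\Lambda_{k+1}}{\ell_{k+1}}\le\frac{\Lambda_k}{\ell_k}-\frac{\Lambda_k}{6k\ell_k^2}+18k\|\pi_{k+1}-\pi_k\|^2.$$

By Lemma 1, $\sum_k\Lambda_k/(k\ell_k^2)<\infty$.

Call $k$ *exceptional* if $\Lambda_k>1/\ell_k$. Let $J$ be the set of $j$ such that $I_j$ contains an exceptional index. The product of the factors $1-\beta_i/2$ over $I_j\cup I_{j+1}$ is bounded below by a positive absolute constant. So for $j\in J$ we have $\Lambda_i\ge c/\log j$ throughout $I_{j+1}$, with $c>0$ absolute. The convergence of the last series then gives $\sum_{j\in J}(\log j)^{-3}<\infty$. Because $J$ is deterministic, Lemma 3(iv) applies:

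$$\eta_k\to0\quad\text{along the exceptional indices.}\tag{4.15}$$

At every other index $\Lambda_k\le\tau_k^{10}$. By (4.14) and (4.4),

$$\omega_k\|z_k-\pi_k\|=O(\tau_k^{1/2})\to0\quad\text{along the nonexceptional indices.}\tag{4.16}$$

**Step 4: Conclusion.** Put

$$\bar w_k=\frac{w_k}{\mu_k}+\tau_k(x_k-x^\circ)=\rho_k-\eta_k-\psi_k.$$

Then $\|w_k\|/\delta_k=p^2\|\bar w_k\|+o(1)$. Along the exceptional indices, Step 1 and (4.15) give $\|\bar w_k\|\le\|\psi_k\|+o(1)$.

For the other indices, monotonicity and the definition of $\pi_k$ give $\langle\bar w_k,x_k-\pi_k\rangle\ge0$. Since $\psi_k=\omega_k(x_k-\pi_k)-\omega_k(z_k-\pi_k)$,

$$\|\bar w_k\|^2=\langle\bar w_k,\rho_k-\eta_k-\psi_k\rangle\le\|\bar w_k\|\big(\|\rho_k\|+\|\eta_k\|+\omega_k\|z_k-\pi_k\|\big).$$

By Step 1 and (4.16), $\|\bar w_k\|\le\|\eta_k\|+o(1)$ along these indices. In both cases (4.13) gives $\limsup_kp^2\|\bar w_k\|\le\sigma$. □

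**Corollary 1.** *Assume (A1)–(A4). For every nonempty bounded $U\subset\operatorname{dom}g$, almost surely,*

$$\limsup_N\frac1{\delta_N}\sup_{y\in U}\big[\langle T(\hat x_N),\hat x_N-y\rangle+g(\hat x_N)-g(y)\big]\le\sigma\sup_{y\in U}\|x^*-y\|.$$

*If $T$ is also $\gamma$-strongly monotone, then $\limsup_N\|\hat x_N-x^*\|/\delta_N\le\sigma/\gamma$ a.s.*

*Proof.* By the subgradient inequality, the bracket is at most $\operatorname{res}(\hat x_N)\|\hat x_N-y\|$. Strong monotonicity gives $\gamma\|x-x^*\|\le\operatorname{res}(x)$. Apply Theorems 1 and 2. □

Iterated-logarithm lower bounds for estimation go back to Farrell [26]; see also [27, 28]. For completeness, we give a short Bayesian argument with the exact constant.

**Proposition 1.** *Let $X=\mathbb R^n$, $g=0$ and $T(x,\xi)=F(x)-\xi$. Here $F$ is monotone, locally Lipschitz and surjective, and $\xi\sim\mathcal N(\vartheta,\Sigma)$. Let $\tilde x_N$ be any measurable function of the first $N$ samples and an independent random seed. Then, for Lebesgue-almost every $\vartheta$,*

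$$\limsup_N\operatorname{res}(\tilde x_N)/\delta_N\ge\|\Sigma\|^{1/2}\qquad\text{a.s.}$$

*Proof.* Assume $\sigma=\|\Sigma\|^{1/2}>0$, and let $a$ be a unit eigenvector of $\Sigma$ for $\sigma^2$. Then $\operatorname{res}(x)\ge|\langle a,F(x)-\vartheta\rangle|$. Give $\vartheta$ the prior $\mathcal N(0,I)$. After $N$ samples, $\langle a,\vartheta\rangle$ has a Gaussian posterior with some mean $t_N$ and variance $\sigma^2/(N+\sigma^2)$.

Let $N_j=q^j$ for an integer $q\ge2$, and fix $0<c<\sigma\sqrt{1-1/q}$. Given the seed and the first $N_j$ samples, $t_{N_{j+1}}$ is Gaussian with variance asymptotic to $(1-1/q)\sigma^2/N_j$. So, for large $j$, the event

$$|t_{N_{j+1}}-\langle a,F(\tilde x_{N_j})\rangle|\ge c\,\delta_{N_j}$$

has conditional probability at least $1/j$. By the conditional Borel–Cantelli lemma, it occurs infinitely often a.s.

By Gaussian tails and Borel–Cantelli, $|t_{N_{j+1}}-\langle a,\vartheta\rangle|\le2\sigma q^{-1/2}\delta_{N_j}$ eventually. The upper limit is thus at least $c-2\sigma q^{-1/2}$. Let $q\to\infty$ and $c\to\sigma$, and apply Fubini's theorem. □

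**Remark 4.** These problems satisfy (A1)–(A4), so the constant in Theorem 2 cannot be lowered. The choice $F(x)=\gamma x$ shows the same for $\sigma/\gamma$ in Corollary 1. This example also satisfies the hypotheses of the $R$-linear convergence statement [1, Theorem 2] with batch sizes $N_k=k^2$. That statement would give an error $O(r^{N^{1/3}})$ after $N$ samples, for some $r<1$, contradicting Proposition 1. It therefore needs a stronger condition on the batches.

## 5. Applications

We check the hypotheses for the two learning models considered in [1]. No numerical experiments are reported.

### 5.1. Sparse logistic regression

Let $\xi=(a,b)\in\mathbb R^n\times\{-1,1\}$, let $g=\lambda\|\cdot\|_1$ with $\lambda>0$, and let

$$T(x,\xi)=-\frac{ba}{1+\exp(ba^\top x)}.$$

If $\mathbb E\|a\|^4<\infty$, then (A1) holds with $\mathcal L=\|a\|^2/4$. The objective is convex and coercive, so (A2) and (A3) hold. With i.i.d. data, Theorems 1 and 2 apply even when collinear features make the minimizer nonunique.

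### 5.2. Extreme learning machines

For a hidden feature vector $a$ and a response $b$, let $T(x,\xi)=a(a^\top x-b)$, and let $g=0$ or $g=\lambda\|\cdot\|_1$. Assumptions (A1)–(A3) hold if $\mathbb E\|a\|^4+\mathbb Eb^4<\infty$. The matrix $\mathbb E[aa^\top]$ may be singular. The oracle variance generally grows quadratically in $x$, which (A1) allows and the uniform variance bound of [1] excludes.

## 6. Conclusions

Under (A1)–(A4), one sample and one proximal step per iteration suffice for the last iterate to converge almost surely to a solution. Its residual obeys the iterated-logarithm bound with the smallest constant that any algorithm can guarantee. Neither conclusion needs uniqueness, an error bound or knowledge of the problem constants.

The analysis is asymptotic. The parameter $\tau_k$ decays very slowly, and we make no claim about performance at practical sample sizes. Sharp finite-time versions of Theorem 2 are left open.

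## References

1. M. Dilshad, I. Al-Dayel, F. O. Nwawuru, P. Agarwal, A single-projection proximal algorithm for stochastic mixed variational inequalities with applications to breast cancer screening, *AIMS Math.*, **11** (2026), 10533–10565.
2. H. Robbins, S. Monro, A stochastic approximation method, *Ann. Math. Stat.*, **22** (1951), 400–407.
3. H. Jiang, H. Xu, Stochastic approximation approaches to the stochastic variational inequality problem, *IEEE Trans. Autom. Control*, **53** (2008), 1462–1475.
4. J. Koshal, A. Nedić, U. V. Shanbhag, Regularized iterative stochastic approximation methods for stochastic variational inequality problems, *IEEE Trans. Autom. Control*, **58** (2013), 594–609.
5. Y.-G. Hsieh, F. Iutzeler, J. Malick, P. Mertikopoulos, Explore aggressively, update conservatively: Stochastic extragradient methods with variable stepsize scaling, *Adv. Neural Inf. Process. Syst.*, **33** (2020).
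6. A. N. Iusem, A. Jofré, R. I. Oliveira, P. Thompson, Variance-based extragradient methods with line search for stochastic variational inequalities, *SIAM J. Optim.*, **29** (2019), 175–206.
7. Z. P. Yang, G. H. Lin, Variance-based single-call proximal extragradient algorithms for stochastic mixed variational inequalities, *J. Optim. Theory Appl.*, **190** (2021), 393–427.
8. Y. Malitsky, Golden ratio algorithms for variational inequalities, *Math. Program.*, **184** (2020), 383–410.
9. L. Chen, L. Luo, Near-optimal algorithms for making the gradient small in stochastic minimax optimization, *J. Mach. Learn. Res.*, **25** (2024), no. 387, 1–44.
10. A. Alacaoglu, How to make the gradient mapping small for constrained stochastic min-max problems and beyond, arXiv:2609.08380, 2026.
11. Y. Ji, G. Lan, J. Zhu, Computation of strong solutions to stochastic variational inequalities, arXiv:2609.04188, 2026.
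12. J.-H. Kim, A. Alacaoglu, Improving the last-iterate guarantees of anytime algorithms for stochastic monotone variational inequalities, arXiv:2609.15257, 2026.
13. S. Lee, D. Kim, Accelerated algorithms for stochastic monotone inclusions with fixed queries, arXiv:2609.35631, 2026.
14. M. Pelletier, Asymptotic almost sure efficiency of averaged stochastic algorithms, *SIAM J. Control Optim.*, **39** (2000), 49–72.
15. D. Davis, D. Drusvyatskiy, L. Jiang, Asymptotic normality and optimality in nonsmooth stochastic approximation, *Ann. Statist.*, **52** (2024), 1485–1508.
16. D. A. Freedman, On tail probabilities for martingales, *Ann. Probab.*, **3** (1975), 100–118.
17. P. Hall, C. C. Heyde, *Martingale limit theory and its application*, New York: Academic Press, 1980.
18. A. de Acosta, A new proof of the Hartman–Wintner law of the iterated logarithm, *Ann. Probab.*, **11** (1983), 270–276.
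19. R. T. Rockafellar, R. J.-B. Wets, *Variational analysis*, Berlin: Springer, 1998.
20. A. Cutkosky, F. Orabona, Momentum-based variance reduction in non-convex SGD, *Adv. Neural Inf. Process. Syst.*, **32** (2019).
21. C. J. Li, W. Mou, M. J. Wainwright, M. I. Jordan, ROOT-SGD: Sharp nonasymptotics and asymptotic efficiency in a single algorithm, *Conference on Learning Theory*, 2022.
22. B. Halpern, Fixed points of nonexpanding maps, *Bull. Amer. Math. Soc.*, **73** (1967), 957–961.
23. Y. Cai, W. Zheng, Last-iterate convergence of anchored gradient descent, arXiv:2604.12235, 2026.
24. H.-F. Chen, *Stochastic approximation and its applications*, Dordrecht: Kluwer, 2002.
25. V. A. Morozov, On the solution of functional equations by the method of regularization, *Soviet Math. Dokl.*, **7** (1966), 414–417.
26. R. H. Farrell, Asymptotic behavior of expected sample size in certain one sided tests, *Ann. Math. Stat.*, **35** (1964), 36–72.
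27. A. Kirichenko, P. Grünwald, Minimax rates without the fixed sample size assumption, arXiv:2006.11170, 2020.
28. J. C. Duchi, S. Haque, An information-theoretic lower bound in time-uniform estimation, arXiv:2402.08794, 2024.
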